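\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[left=2.5cm,right=2.5cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\w}{\mathfrak{w}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\ad}{ad}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Exact controllability on tori]{Exact controllability of bilinear Schr\"odinger equations on tori of any dimension in a class of entire states}
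\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the bilinear Schr\"odinger equation on the standard torus $\T^d$, $d\geq2$, with drift $-\Delta$ and $2d+3$ explicit trigonometric control potentials. We prove that any two unit states whose Fourier coefficients are $O(e^{-|k|^a})$ for some $a>1$ can be joined exactly, in large finite time, by arbitrarily small smooth controls. The statement is false for $a=1$. The main step holds in arbitrarily small time: every state in a weighted ball around the ground state can be steered exactly to one product state. The proof linearizes the equation along a trajectory with separated variables. This trajectory alternates slow pulses, which populate a growing set of Fourier modes, with very fast and very small pulses, which make these modes individually accessible.
\end{abstract}

\maketitle

\section{Introduction and main results}

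Let $\T^d=\R^d/(2\pi\Z)^d$, $d\geq2$, carry its normalized Haar measure. We study the equation
\begin{equation}\label{eq:Sch}
\begin{cases}
i\partial_t\psi=\Big(-\Delta+\sum_{l=1}^{2d+3}u_l(t)W_l\Big)\psi,&t\in(0,T),\\
\psi(0)=\psi_0,
\end{cases}
\end{equation}
with real controls $u_l$ and with the potentials $W_l$ given by
\begin{equation}\label{eq:W}
1,\qquad \cos x_q,\ \sin x_q\quad(1\leq q\leq d),\qquad \cos(x_1+\dots+x_d),\ \sin(x_1+\dots+x_d).
\end{equation}
For $u\in L^1$, the solution $\psi(t;\psi_0,u)$ stays on the unit sphere $\S$ of $L^2(\T^d,\C)$ whenever $\psi_0\in\S$. Saturation methods show that \eqref{eq:Sch} is approximately controllable. The question considered here is whether the same potentials give \emph{exact} controllability on an infinite-dimensional class of states.

\subsection{Literature review}
Small-time control of phases by trigonometric potentials was proved in \cite{DN25}, and small-time global approximate controllability on $\T^d$ in \cite{BP25}. Parada \cite{Par26} extended these results to all compact connected normal homogeneous spaces, using finitely many representative functions as potentials. General closed manifolds are treated in \cite{BDP26}. All these results are approximate. By \cite{BMS82}, smooth potentials cannot give exact controllability in a Sobolev space.

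In dimension one, exact controllability goes back to \cite{Bea05,BL10}, and global results to \cite{Ner10,MN15}. On the circle, global exact controllability in small time has recently been obtained in \cite{BDR26,Ner26}, also for nonlinear equations. These works solve a moment problem whose coupling coefficients decay polynomially. For this reason, the last two add potentials of finite regularity to $1,\cos x,\sin x$.

In higher dimension there is a second difficulty: the eigenvalues are too dense for the usual moment method. For a uniform field in a bounded domain, the linearization at the ground state needs a positive time to be spectrally controllable when $d=2$, and is not spectrally controllable in any finite time when $d=3$ \cite{BCKL09}. Exact controllability in \emph{infinite} time was proved in \cite{NN12}. We know of no published result on exact controllability in finite time, with finitely many trigonometric potentials, on a ball of a function space on $\T^d$ with $d\geq2$.

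\subsection{Main results}
Write $e_k=e^{ik\cdot x}$ and $\psi=\sum_k\widehat\psi(k)e_k$.

\begin{definition}[A class of entire states]
For $a>1$, let $\G^a$ be the space of functions with
\[\|\psi\|_{(a)}^2:=\sum_{k\in\Z^d}e^{2|k|^a}|\widehat\psi(k)|^2<\infty,\qquad\text{and set}\qquad\G:=\bigcup_{a>1}\G^a.\]
\end{definition}

Equivalently, $\psi\in\G$ if $\widehat\psi(k)=O(e^{-|k|^a})$ for some $a>1$. This class contains the trigonometric polynomials and all periodized Gaussian wave packets.

\begin{definition}[Separated controls]
A control is \emph{separated} if it only involves the potentials $\cos x_q$ and $\sin x_q$. It is a \emph{coupling} control if it only involves the last two potentials in \eqref{eq:W}. A \emph{product state} is a function $\varphi_1(x_1)\cdots\varphi_d(x_d)$.
\end{definition}

Separated controls preserve product states. Our results are the following.

\begin{theorem}[Global exact controllability]\label{thm:global}
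Let $d\geq2$, $\psi_0,\psi_1\in\G\cap\S$ and $\varepsilon>0$. There exists $T_*>0$ such that, for every $T\geq T_*$, there is $u\in C_c^\infty((0,T);\R^{2d+3})$ with
\[\|u\|_{L^\infty}\leq\varepsilon,\qquad\psi(T;\psi_0,u)=\psi_1.\]
\end{theorem}

\begin{theorem}[Local exact controllability to a trajectory in small time]\label{thm:local}
Let $d\geq2$, $a>1$ and $T,\varepsilon>0$. There exist $r>0$ and a separated control $u^{\rm ref}\in C_c^\infty((0,T);\R^{2d+3})$ with the following properties. The product state $\psi(T;1,u^{\rm ref})$ belongs to $\G$. For every $\psi_0\in\S$ with $\|\psi_0-1\|_{(a)}\leq r$, there is $u\in C_c^\infty((0,T);\R^{2d+3})$ with
\[\|u\|_{L^\infty}\leq\varepsilon,\qquad\psi(T;\psi_0,u)=\psi(T;1,u^{\rm ref}).\]
\end{theorem}

The next statement shows that the condition $a>1$ is sharp, and that the admissible regularity of the controls decreases with the dimension.

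\begin{proposition}[Two obstructions]\label{prop:obstructions}
\leavevmode
\begin{enumerate}
\item[(i)] For $\rho>0$, the unit state with Fourier coefficients proportional to $e^{-\rho|k|}$ cannot be reached from $1$ by any $L^1$ control.
\item[(ii)] If $a>1$ and $1<s<d/a$, the states of $\G^a\cap\S$ reachable from $1$ by compactly supported controls of Gevrey order $s$ form a meagre subset of $\G^a\cap\S$.
\end{enumerate}
\end{proposition}

The time $T_*$ in Theorem~\ref{thm:global} depends on $\psi_0,\psi_1,\varepsilon$, and we do not prove that it can be taken small. The proofs use the product structure of $\T^d$ and the absence of a potential in the drift. They do not cover the nonabelian spaces of \cite{Par26}.

\subsection{Heuristic ideas}
There are about $N^d$ modes of energy at most $N^2$. In bounded time, a control with frequencies at most $N^2$ has only about $N^2$ parameters. One is therefore led to use much higher frequencies. Such controls are harmless only if they are extremely small, and then they only move amplitude between nearby modes. They can correct an error at a high mode only if the modes near it are already populated.

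We therefore alternate two operations at each dyadic energy. The first is a slow separated pulse, the \emph{pump}. It gives the reference state a Gaussian Fourier profile which lies far above the current error. Its lower bound comes from the term of highest weight in the Dyson series, which can be computed exactly. This idea is borrowed from the use of Cartan components in \cite{Par26}.

The second operation is a train of very fast, very small separated pulses. Along it, the linear response to the coupling control contains brackets of depth $d+1$, and these connect any two neighbouring modes. Finitely many linear corrections then remove the error below the current energy, to the accuracy required by the next stage.

The auxiliary pulses are much larger than the error, and we never try to undo them along the way. Since they are separated, their total effect is a product state. This state is removed at the end by $d$ one-dimensional control problems. The global construction is
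\[\psi_0\ \xrightarrow{\ \text{Prop.~\ref{prop:approx}}\ }\ \text{near }1\ \xrightarrow{\ \text{Thm.~\ref{thm:local}}\ }\ \text{product state}\ \xrightarrow{\ \text{Props.~\ref{prop:approx}, \ref{prop:circle}}\ }\ \text{ground state in a static field},\]
followed by time reversal. Linearizing along a designed trajectory is the principle of Coron's return method \cite{Cor07}. The iteration on shrinking time intervals follows \cite{LR95} and, for bilinear systems, \cite{ACU22}.

\section{Preliminaries}

Let $b_1,\dots,b_d$ be the standard basis of $\Z^d$, and let $b_*=(1,\dots,1)$. The constant potential only changes the global phase, and we set its control to zero unless stated otherwise. We write the remaining potential as $\sum_b(u_be_b+\overline{u_b}e_{-b})$ with complex controls $u_b$. The norm of a control is the sum of the norms of its components.

We work in the interaction picture of $H_0=-\Delta$. Thus $U(u)$ denotes the unitary propagator generated by $e^{itH_0}\sum_b(u_be_b+\overline{u_b}e_{-b})e^{-itH_0}$. Its $m$th Dyson term has norm at most $(2\|u\|_{L^1})^m/m!$, and shifts each coordinate of $k$ by at most $m$.

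\subsection{Weighted estimates}
For a self-adjoint operator $H$ with discrete spectrum, let $\Pi_\lambda$ be its eigenprojections. For a real function $\m$, put $\|\psi\|_\m:=\|e^{\m(H)}\psi\|$. The same notation is used for operator norms. Unless specified, $H=H_0$.

A \emph{modulus} is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(\lambda)\leq1+\lambda^{2/3}$. It is subadditive. We say that $\m$ has modulus $\omega$ if $|\m(\lambda)-\m(\lambda')|\leq\omega(|\lambda-\lambda'|)$. With $\widetilde u(\xi):=\int u(t)e^{i\xi t}dt$, define
\[[u]_\omega:=\int_\R|\widetilde u(\xi)|e^{\omega(|\xi|)}d\xi,\qquad |u|_\Omega:=\sum_{k\geq0}\frac{\|u^{(k)}\|_{L^1}}{\Omega^kk!^{4/3}}.\]
All cutoffs below are translates and rescalings of fixed functions of Gevrey order $4/3$.

Let $B_l(t)$ be operators of norm at most one, and put
\[D(r):=\int_{t_1>\dots>t_m}\prod_{l=1}^mu_l(t_l-r)B_l(t_l)\,dt.\]
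The Leibniz rule gives
\begin{equation}\label{eq:leibniz}
\|D^{(k)}(0)\|\leq\Omega^kk!^{4/3}\int_{t_1>\dots>t_m}\prod_{l=1}^m\Big(\sum_{n\geq0}\frac{|u_l^{(n)}(t_l)|}{\Omega^nn!^{4/3}}\Big)dt.
\end{equation}
If $B_l(t)=e^{itH}B_le^{-itH}$, then $D(r)=e^{irH}D(0)e^{-irH}$. We shall combine these facts with
\begin{equation}\label{eq:inf}
\inf_{k\geq0}k!^{4/3}y^{-k}\leq Ce^{-y^{3/4}},\qquad y>0.
\end{equation}

\begin{lemma}[Slow controls]\label{lem:slow}
Assume that the number of distinct eigenvalues of $H$ in a unit interval is bounded. Let $B_l(t)=e^{itH}B_le^{-itH}$ with $\|B_l\|\leq1$, and let all $u_l$ be supported in one interval of length $4\pi$. If $\m$ has modulus $\omega$, then
\[\|D(0)\|_\m\leq C^m\prod_{l=1}^m[u_l]_\omega,\]
where $C$ depends only on $H$. In particular, $\|U(u)-1\|_\m\leq C[u]_\omega$ when $[u]_\omega$ is small, and the terms of order at least two contribute $O([u]_\omega^2)$.
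\end{lemma}

\begin{proof}
Fix a cutoff $\chi$ equal to one on the interval, and write $u_l(t)=\frac1{2\pi}\int\widetilde u_l(\xi)\chi(t)e^{-i\xi t}d\xi$. It suffices to treat $u_l=\chi e^{-i\xi_lt}$. Put $\xi=\sum_l\xi_l$. Applying \eqref{eq:leibniz} to $e^{-ir\xi}D(r)$, with the exponentials included in $B_l(t)$, and then \eqref{eq:inf}, we obtain
\[\|\Pi_\lambda D(0)\Pi_{\lambda'}\|\leq C^me^{-c|\lambda-\lambda'-\xi|^{3/4}},\]
with $c>0$ independent of $m$. Moreover, $\m(\lambda)-\m(\lambda')\leq\sum_l\omega(|\xi_l|)+1+|\lambda-\lambda'-\xi|^{2/3}$. Schur's test for the blocks concludes the proof.
\end{proof}

The next estimate allows very high frequencies. It uses that the potentials are trigonometric polynomials.

\begin{lemma}[Fast small controls]\label{lem:fast}
Let $1<\alpha\leq5/4$, and assume $|\m(\lambda)-\m(\lambda')|\leq2|\lambda^{\alpha/2}-\lambda'^{\alpha/2}|$ for $\lambda,\lambda'\geq0$. If $\Omega\geq\Omega_0(\alpha,d)$ and $|u|_\Omega\leq K\leq\exp(-\Omega^{8(\alpha-1)})$, then
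\[\|U(u)-1\|_\m\leq K^{1/4}.\]
\end{lemma}

\begin{proof}
The eigenvalues are integers. Put $y=|\lambda-\lambda'|$ and $t=|\sqrt\lambda-\sqrt{\lambda'}|$. The block $\Pi_\lambda(U(u)-1)\Pi_{\lambda'}$ only contains Dyson terms of order at least $\max(1,t/\sqrt d)$. Using also \eqref{eq:leibniz} and \eqref{eq:inf}, we find
\[\|\Pi_\lambda(U(u)-1)\Pi_{\lambda'}\|\leq C\min\Big\{(2K)^{\max(1,t/\sqrt d)},\ Ke^{-(y/\Omega)^{3/4}}\Big\}.\]
Suppose $y\leq\Omega^7$. Since $y=t(\sqrt\lambda+\sqrt{\lambda'})$, we have
\[|\m(\lambda)-\m(\lambda')|\leq4t^{2-\alpha}y^{\alpha-1}\leq4(1+t)\Omega^{7(\alpha-1)}.\]
For large $\Omega$, the first bound shows that the weighted block has norm at most $K^{1/2}$. Each row or column has at most $2\Omega^7+1\leq K^{-1/8}$ such blocks. If $y>\Omega^7$, then $|\m(\lambda)-\m(\lambda')|\leq2y^{5/8}\leq\frac12(y/\Omega)^{3/4}$. By the second bound, these weighted blocks sum to $O(K)$. We conclude by Schur's test.
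\end{proof}

\begin{lemma}[Frequency filters]\label{lem:filter}
Let $\Xi\subset\R$ consist of $n$ points at mutual distances at least $1/2$. Let $\xi_0\in\Xi$, and let $I$ be an interval of length $\tau\leq1$. There is $\theta\in C_c^\infty(I)$ such that $\widetilde\theta(\xi_0)=1$, $\widetilde\theta=0$ on $\Xi\setminus\{\xi_0\}$, and
\[[\theta]_\omega\leq(Cn/\tau)^{2n}e^{C\tau^{-6}}e^{\omega(|\xi_0|)},\qquad|\theta|_\Omega\leq(Cn/\tau)^{2n},\]
for every modulus $\omega$ and every $\Omega\geq C/\tau+2|\xi_0|$.
\end{lemma}

\begin{proof}
Take a cutoff $\chi$ in $I$ with integral one, and let $P(z)=\prod_{\xi\neq\xi_0}(1-z/(\xi-\xi_0))$. Put $\vartheta=P(i\partial_t)\chi$ and $\theta=e^{-i\xi_0t}\vartheta$. Then $\widetilde\theta(\xi)=(P\widetilde\chi)(\xi-\xi_0)$. The coefficients of $P$ have $\ell^1$ norm at most $3^n$, so
\[\|\vartheta^{(k)}\|_{L^1}\leq(Cn/\tau)^{2n}(C/\tau)^kk!^{4/3}.\]
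This gives the second estimate. By \eqref{eq:inf} it also gives $|\widetilde\vartheta(\xi)|\leq(Cn/\tau)^{2n}e^{-c|\tau\xi|^{3/4}}$, and the first estimate follows.
\end{proof}

\subsection{Generators and brackets}
On $L^2(\T)$, let $P_n$ be the projection onto $e_n$. Put $R_n=e^{ix}P_n$ and $Z_n=P_n-P_{n+1}$. A superscript $(q)$ indicates action in the variable $x_q$. Set
\[S_m:=\sum_{k_1+\dots+k_d=m}R^{(1)}_{k_1}\cdots R^{(d)}_{k_d}.\]
Then
\begin{equation}\label{eq:freq}
e^{itH_0}e_{b_q}e^{-itH_0}=\sum_ne^{i(2n+1)t}R_n^{(q)},\qquad e^{itH_0}e_{b_*}e^{-itH_0}=\sum_me^{i(2m+d)t}S_m.
\end{equation}
An operator $\zeta Y-\bar\zeta Y^*$, with $\zeta\in\{1,i\}$, is a \emph{separated generator} if $Y=R_n^{(q)}$ and a \emph{coupling generator} if $Y=S_m$. A \emph{bracket of depth $r$} is an operator $[\cdots[X,A_1],\dots,A_r]$, where $X$ is a coupling generator and the $A_l$ are separated generators.

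Since $[R_n^*,R_l]=\delta_{nl}Z_n$ and $[R_n,Z_n]=2R_n$, we have
\begin{equation}\label{eq:brackets}
\begin{aligned}
D_k&:=\prod_{l}Z^{(l)}_{k_l}=\ad(R^{(1)*}_{k_1})\cdots\ad(R^{(d)*}_{k_d})\,S_{k_1+\dots+k_d},\\
T_{k,q}&:=R^{(q)}_{k_q}\prod_{l\neq q}Z^{(l)}_{k_l}=\tfrac12[R^{(q)}_{k_q},D_k].
\end{aligned}
\end{equation}
Express each factor as a complex combination of two generators. Brackets are skew-adjoint, so for $\zeta\in\C$ the operator $\zeta T_{k,q}-\bar\zeta T_{k,q}^*$ is a \emph{real} combination of $2^{d+2}$ brackets of depth $d+1$, with coefficients $O(|\zeta|)$.

\subsection{The highest-weight coefficient}
The following number governs the passage from $e_0$ to $e_n$ in exactly $n$ steps:
\begin{equation}\label{eq:sn}
s_n:=\sum_{k=0}^{n-1}\ \prod_{l=1}^k\frac{-1}{l^2}\prod_{l=k+1}^{n-1}\frac1{n^2-l^2}=\frac{(-1)^{n-1}n^2}{(2n-1)!},\qquad n\geq1.
\end{equation}
Indeed, the left side equals $\frac n{(2n-1)!}\sum_k(-1)^k\binom{n-1}k\binom{n+k}n$. The last sum is $(-1)^{n-1}$ times the difference of order $n-1$ of $k\mapsto\binom{n+k}n$ at $k=0$, and this difference equals $n$.

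\section{Populating the Fourier modes}\label{sec:pump}

\subsection{Scales and weights}
Put $B=d+3$ and $\alpha=1+1/(16B)$. In Theorem~\ref{thm:local} we may decrease $a$, so we assume $1<a<\alpha$. Set
\[\gamma=a/2,\qquad\eta=(a-1)/2,\qquad\beta=2^\gamma-2\gamma\in(1/3,1/2).\]
Stage $j$ of the construction uses the parameters
\[E=2^j,\quad N=\sqrt E,\quad\ell=E^\gamma=N^a,\quad\sigma=\gamma E^{\gamma-1},\quad L=\lceil jN\rceil,\quad\Omega=N^B,\]
and the weights
\[\m_j(\lambda)=\max(\lambda,E)^\gamma,\qquad\w_j(\lambda)=\min(\sigma\lambda,\lambda^{\alpha/2}).\]
The first weight measures the error, and the second measures the reference state. We abbreviate $\m=\m_j$, $\m_+=\m_{j+1}$ and $\w=\w_j$.

In Sections~\ref{sec:pump} and~\ref{sec:local}, $j$ is large in terms of $d$ and $a$. The notation $o(\ell)$ refers to $j\to\infty$ and is uniform in all other data. For example, $j^CN^{1+\eta}=o(\ell)$.

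The function $\w$ is a modulus, and both $\w$ and $\m$ have modulus $\w$. The three weights satisfy the hypothesis of Lemma~\ref{lem:fast}, and $\Omega^{8(\alpha-1)}=N^{1/2}$. We also have $\w_{j+1}\leq\w_j$, and
\begin{equation}\label{eq:weights}
\begin{aligned}
&\w(\lambda)=\sigma\lambda&&\text{on }[0,dL^2],&\qquad&\w-\m\leq-\beta\ell&&\text{on }[0,2E],\\
&\m_+=\m\leq\w+\beta\ell&&\text{on }[2E,\infty),&&\m_+\leq\w-\ell&&\text{on }[L^2/4,\infty).
\end{aligned}
\end{equation}
To check the inequalities, note that $\sigma\lambda-\m(\lambda)$ is nondecreasing, equals $-\beta\ell$ at $2E$, and exceeds $\ell$ at $L^2/4$.

\subsection{The pump}
We use the inequality of Brudnyi and Ganzburg \cite{BG73}. If $P$ is a real polynomial of degree at most $D$, $Q\subset\R^J$ is a cube, and $F\subset Q$ has positive measure, then
\begin{equation}\label{eq:BG}
\sup_Q|P|\leq(4J|Q|/|F|)^D\sup_F|P|.
\end{equation}

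\begin{proposition}[Pump]\label{prop:pump}
Consider the equation on $\T$ with potential $ue^{ix}+\bar ue^{-ix}$. Let $I$ be an interval of length $j^{-2}/2$, and let $\varphi$ be a unit vector with $|\widehat\varphi(0)|\geq1/2$. There is $u\in C_c^\infty(I)$ with $[u]_\w+|u|_\Omega\leq e^{-N^\eta/2}$ such that
\[|\widehat{U(u)\varphi}(n)|\geq e^{-\sigma n^2-o(\ell)}\qquad\text{whenever }n^2\leq2E.\]
\end{proposition}

\begin{proof}
Choose cutoffs $0\leq\chi,\chi_1\leq1$ in $I$. We require $\chi=1$ on an interval containing the support of $\chi_1$, and $\chi_1=1$ on an interval $I_1$ of length $|I|/4$. Consider
\[u(t)=e^{-N^\eta}\Big(z\chi(t)+\sum_{\nu\in\Z,\ |\nu|\leq2E}z_\nu e^{-\sigma|\nu|}e^{-i\nu t}\chi_1(t)\Big).\]
The real and imaginary parts of $z,z_\nu$ range over $Q=[-1,1]^J$, where $J\leq CE$. We have $[u]_\w+|u|_\Omega\leq CEe^{Cj^{12}}e^{-N^\eta}$. Thus the size condition holds on all of $Q$, and so does the conclusion for $n=0$.

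\emph{Step 1: one Taylor coefficient.} Let $1\leq n\leq\sqrt{2E}$, and expand $F_n:=\widehat{U(u)\varphi}(n)$ in the parameters and their conjugates. A monomial of degree $n$ without conjugates comes from $n$ raising steps, and hence involves only $\widehat\varphi(0)$. The coefficient of $z^{n-1}z_\nu$ is therefore
\begin{equation}\label{eq:coefficient}
-i\,\widehat\varphi(0)\,e^{-nN^\eta-\sigma|\nu|}\int\chi_1(t)e^{-i\nu t}g(t)\,dt,\qquad g=\sum_{k=0}^{n-1}w_{k+1}y_k.
\end{equation}
Here $y_k$ collects the steps before the factor $\chi_1$, and $w_k$ those after it. By \eqref{eq:freq},
\[y_0=1,\quad iy_k'=k^2y_k+\chi y_{k-1},\qquad w_n=e^{in^2t},\quad-iw_k'=k^2w_k+\chi w_{k+1},\]
with $y_k=0$ before $I$ for $k>0$, and $w_k=0$ after $I$ for $k<n$.

On the interval where $\chi=1$, the function $y_k$ is a combination of $e^{-il^2t}$, $0\leq l\leq k$, with constant term $\prod_{l=1}^k(-l^{-2})$. Likewise, $w_k$ is a combination of $e^{il^2t}$, $k\leq l\leq n$, and the coefficient of $e^{in^2t}$ is $\prod_{l=k}^{n-1}(n^2-l^2)^{-1}$. Hence $g$ agrees there with a trigonometric polynomial
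\[G(t)=\sum_{\nu=1}^{n^2}G_\nu e^{i\nu t},\qquad G_{n^2}=s_n.\]
Continue the two systems with $\chi=1$ over one period. Gronwall's inequality in $\ell^2$ then gives $|G|\leq C$ on $\R$.

Jensen's formula gives $\int_0^{2\pi}\log|G|\geq2\pi\log|s_n|$. By \eqref{eq:sn}, the mean of $\log|G|$ over $I_1$ is therefore at least $-Cj^2N\log N=-o(\ell)$. By convexity, $\int\chi_1|G|^2\geq e^{-o(\ell)}$. Expanding $\overline G$, we find $\nu\in[1,n^2]$ with $|\int\chi_1e^{-i\nu t}g|\geq e^{-o(\ell)}$. For this $\nu$, the coefficient \eqref{eq:coefficient} has modulus at least $e^{-\sigma n^2-o(\ell)}$. Negative $n$ are treated in the same way with the conjugate variables.

\emph{Step 2: one parameter for all modes.} Let $P_n^D$ be the Taylor polynomial of $F_n$ of degree $D=\lceil10\ell/N^\eta\rceil$. The Dyson series gives $|F_n-P_n^D|\leq e^{-4\ell}$ on $Q$. Note that $D\geq|n|$ and $D\log N=o(\ell)$. Markov's inequality, applied $|n|$ times, and Step~1 give
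\[\sup_Q|P_n^D|\geq e^{-\sigma n^2-o(\ell)}.\]
Apply \eqref{eq:BG} to the real part of a suitable unimodular multiple of $P_n^D$. It shows that the set where $|P_n^D|\leq(40JN)^{-D}\sup_Q|P_n^D|$ has measure at most $|Q|/(10N)$. There are at most $3N$ values of $n$, so some point of $Q$ avoids all these sets. Since $\sigma n^2\leq2\ell$, the Taylor remainder is negligible at this point.
\end{proof}

\section{Exact control to a product state}\label{sec:local}

\subsection{Realizing brackets as linear responses}
Let $\Pi^L$ be the projection onto $\mathcal F=\operatorname{span}\{e_k:|k|_\infty\leq L\}$. The \emph{truncated system} is obtained by replacing each $e_{\pm b}$ by $\Pi^Le_{\pm b}\Pi^L$, and we denote its propagator by $U^L$. Generators are truncated in the same way. The identities \eqref{eq:brackets} remain valid when $-L\leq k_l<L$ for all $l$.

We give $\mathcal F$ the norm $\|\cdot\|_\w$. By \eqref{eq:weights}, the truncated potentials and generators have norm at most $e^{C\sigma L}=e^{o(\ell)}$.

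Let $u$ be a separated control and $v$ a coupling control. The \emph{response} $Y(u,v)$ is the term linear in $v$ in $U^L(u)^{-1}U^L(u+v)$. If $\|u\|_{L^1},\|v\|_{L^1}\leq e^{-c\ell}$ for a fixed $c>0$, then
\begin{equation}\label{eq:response}
\begin{gathered}
\|U^L(u)^{\pm1}-1\|_\w\leq e^{o(\ell)}\|u\|_{L^1},\\
\|U^L(u)^{-1}U^L(u+v)-1-Y(u,v)\|_\w\leq e^{o(\ell)}\|v\|_{L^1}^2.
\end{gathered}
\end{equation}
If $(u_2,v_2)$ is supported after $(u_1,v_1)$, then
\begin{equation}\label{eq:concatenation}
Y(u_1+u_2,v_1+v_2)=Y(u_1,v_1)+U^L(u_1)^{-1}Y(u_2,v_2)U^L(u_1).
\end{equation}

\begin{lemma}\label{lem:probe}
For each integer $r\geq0$ and each $\mu>0$, there is $\kappa\in(0,\mu]$ with the following property for large $j$. Given a bracket $X$ of depth $r$ and an interval of length at least $3^rN^{-d-1}$, there are a separated control $u$ and a coupling control $v$, compactly supported in this interval, with
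\[|u|_\Omega\leq e^{-\kappa\ell},\qquad|v|_\Omega\leq e^{\mu\ell},\qquad\|Y(u,v)-X\|_\w\leq e^{-\kappa\ell}.\]
\end{lemma}

\begin{proof}
After truncation, \eqref{eq:freq} contains $O(L)$ frequencies. By Lemma~\ref{lem:filter}, on any interval of length $N^{-d-1}$, each generator is exactly the first Dyson term of a control $\theta$ with
\[|\theta|_\Omega\leq e^{CL\log N}=e^{o(\ell)}.\]
This proves the case $r=0$, with $u=0$.

Consider now $[X,A]$, where $X$ has depth $r$. Let $\kappa_1$ correspond to $(r,\mu/2)$. Put $\kappa_2=\min(\kappa_1/2,\mu/3)$ and $K=e^{-\kappa_2\ell}$. Divide the interval into three equal parts.

On the first and third parts, take pairs $(u_1,v_1)$ and $(u_3,v_3)$ approximating $X$. On the second, take a separated control $u_2$ whose first Dyson term is $KA$, with $|u_2|_\Omega\leq Ke^{o(\ell)}$. Set
\[u=u_1+u_2+u_3,\qquad v=(v_3-v_1)/K.\]
The operator $V=U^L(u_1+u_2)$ equals $1+KA+O(K^2e^{o(\ell)})$, because $e^{-\kappa_1\ell}\leq K^2$. By \eqref{eq:concatenation},
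\[Y(u,v)=K^{-1}\big(V^{-1}Y(u_3,v_3)V-Y(u_1,v_1)\big)=[X,A]+O(Ke^{o(\ell)}).\]
All three estimates hold with $\kappa=\kappa_2/2$.
\end{proof}

From now on, $\kappa_0$ is the constant given by the lemma for $r=d+1$ and $\mu=1/10$, and $\kappa:=\kappa_0/10$.

\subsection{One correction}
Let $\B=\{k\in\Z^d:|k|^2\leq2E\}$, and let $\Pi_\B$ be the corresponding projection. We call $\Phi$ \emph{populated} if
\begin{equation}\label{eq:populated}
\|\Phi-1\|_\w\leq1/5,\qquad|\widehat\Phi(k)|\geq e^{-\sigma|k|^2-o(\ell)}\quad(k\in\B).
\end{equation}
For $k\neq0$, choose a neighbour $k^-$ by decreasing the absolute value of one nonzero coordinate by one. This makes $\B$ a tree rooted at $0$. Let $E_{k,k'}$ be the matrix unit sending $e_{k'}$ to $e_k$.

\begin{lemma}\label{lem:tree}
Let $\Phi$ be populated and let $f=\Pi_\B f$. There are $z\in\C$ with $|z|\leq C\|f\|$ and an operator
\[X_0=\sum_{k\in\B\setminus\{0\}}(\zeta_kE_{k,k^-}-\bar\zeta_kE_{k^-,k}),\qquad|\zeta_k|\leq e^{o(\ell)}\|f\|_\w,\]
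such that $f=z\Pi_\B\Phi-X_0\Phi$.
\end{lemma}

\begin{proof}
Put $r_k=\overline{\widehat\Phi(k)}\,(z\widehat\Phi(k)-\widehat f(k))$. Put also $v_k=\zeta_k\overline{\widehat\Phi(k)}\,\widehat\Phi(k^-)$ for $k\neq0$, and $v_0=0$. The required identity reads
\[v_k=r_k+\sum_{k'\in\B:\ (k')^-=k}\overline{v_{k'}},\qquad k\in\B.\]
The equations with $k\neq0$ determine the $v_k$, starting from the leaves. The equation at the root becomes
\[\sum_{k\in\B}\Re r_k=0,\qquad\sum_{k\in\B}(-1)^{|k|_1}\Im r_k=0.\]
By \eqref{eq:populated}, both $\sum_\B|\widehat\Phi(k)|^2$ and $\sum_\B(-1)^{|k|_1}|\widehat\Phi(k)|^2$ are at least $1/2$. So these two equations determine $\Re z$ and $\Im z$, and $|z|\leq C\|f\|$.

It follows that $|r_k|\leq C\|f\|_\w e^{-2\sigma|k|^2}$. The length $|k|$ increases away from the root, so $|v_k|\leq CN^d\|f\|_\w e^{-2\sigma|k|^2}$. The lower bound in \eqref{eq:populated} gives the estimate on $\zeta_k$.
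\end{proof}

\begin{proposition}[Correction]\label{prop:correction}
Let $I$ be an interval of length $j^{-3}$. There is a separated control $u\in C_c^\infty(I)$, depending only on $j$ and $I$, with $|u|_\Omega\leq e^{-5\kappa\ell}$ and the following property. Let $\Phi$ be populated, and let $f=\Pi_\B f$ satisfy
\[\|f\|\leq2e^{-(\beta+\kappa)\ell},\qquad\|f\|_\w\leq\delta,\qquad\text{where }e^{-3\ell}\leq\delta\leq2e^{-\beta\ell}.\]
Then there are a coupling control $v\in C_c^\infty(I)$ with $|v|_\Omega\leq e^{-5\kappa\ell}$ and a number $z$ with $|z|\leq C\|f\|$ such that
\[U(u+v)(\Phi+f)=(1+z)U(u)\Phi+f'+h',\]
where $f'=\Pi_\B f'$, $\|f'\|_\w\leq\delta e^{-\kappa\ell}$ and $\|h'\|_{\m_+}\leq Ce^{-\kappa\ell}$. Moreover, $U(u)-1$ and $U(u+v)-1$ have norm at most $e^{-\kappa\ell}$ for the weights $\w$ and $\m_+$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to brackets.} Take $z$ and $X_0$ from Lemma~\ref{lem:tree}. Each matrix unit in $X_0$ has the form $R^{(q)}_{k_q}\prod_{l\neq q}P^{(l)}_{k_l}$, or is the adjoint of such an operator. Replace every factor $P_n$ by
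\[P_n-P_L=Z_n+\dots+Z_{L-1},\]
and call the resulting operator $X$. By \eqref{eq:brackets}, we have $X=\sum_\nu x_\nu X_\nu$ with real coefficients and $\sum_\nu|x_\nu|\leq\delta e^{o(\ell)}$. Here $(X_\nu)$ is a list of $O(L^d)$ brackets of depth $d+1$ which depends only on $j$.

Put $\Psi=(1+z)\Phi-X\Phi$. Then
\[\Phi+f=\Psi+h_1,\qquad h_1=-z(1-\Pi_\B)\Phi+(X-X_0)\Phi.\]
The vector $(X-X_0)\Phi$ has $\w$-norm at most one, and its Fourier support lies in $|k|\geq L$. By \eqref{eq:weights},
\[\|h_1\|_{\m_+}\leq C|z|e^{\beta\ell}+e^{-\ell}\leq Ce^{-\kappa\ell}.\]

\emph{Step 2: the truncated system.} Divide $I$ into equal subintervals, one for each $\nu$. On each of them, Lemma~\ref{lem:probe} gives a pair $(u_\nu,v_\nu)$ approximating $X_\nu$. Set $u=\sum_\nu u_\nu$ and $v=\sum_\nu x_\nu v_\nu$. Then
\[|u|_\Omega\leq e^{-\kappa_0\ell+o(\ell)},\qquad|v|_\Omega\leq\delta e^{\ell/10+o(\ell)}.\]
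Both are at most $e^{-5\kappa\ell}$, and Lemma~\ref{lem:fast} proves the last assertion of the proposition. By \eqref{eq:response} and \eqref{eq:concatenation},
\[U^L(u+v)=U^L(u)(1+X+\mathcal E),\qquad\|\mathcal E\|_\w\leq\delta e^{o(\ell)}\big(e^{-\kappa_0\ell}+\delta e^{\ell/5}\big)\leq\delta e^{-5\kappa\ell}.\]
Here we used $\beta>1/3$ and $\kappa_0\leq1/10$. Consequently,
\[g^L:=U^L(u+v)\Pi^L\Psi-(1+z)U^L(u)\Pi^L\Phi=U^L(u)\big(zX\Phi-X^2\Phi+\mathcal E\Pi^L\Psi\big)\]
satisfies $\|g^L\|_\w\leq\delta e^{-4\kappa\ell}$.

\emph{Step 3: the full system.} Let $g=U(u+v)\Psi-(1+z)U(u)\Phi$, and let $\Pi'$ be the projection onto $|k|\leq L/2$. After multiplication by $\Pi'$ on the left, the Dyson terms of $U$ and of $U^L\Pi^L$ agree up to order $L/2$. Therefore
\[\|\Pi'(g-g^L)\|_\w\leq e^{\sigma L^2}(Ce^{-5\kappa\ell})^{L/2}\leq e^{-4\ell},\]
since $\sigma L^2=O(j^2\ell)$ and $L/j^2\to\infty$. Thus $\|\Pi'g\|_\w\leq\delta e^{-\kappa\ell}$. We also have the rough bound $\|g\|_\w\leq C$.

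Set $f'=\Pi_\B g$ and $h'=(1-\Pi_\B)g+U(u+v)h_1$. By \eqref{eq:weights},
\[\|(1-\Pi_\B)g\|_{\m_+}\leq e^{\beta\ell}\|\Pi'g\|_\w+e^{-\ell}\|g\|_\w\leq Ce^{-\kappa\ell}.\]
Together with the bound on $h_1$, this completes the proof.
\end{proof}

\subsection{The iteration}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
Take $j_0$ large. Choose consecutive intervals $I_j$, $j\geq j_0$, of lengths $j^{-2}$ inside a compact subset of $(0,T)$.

\emph{The reference control.} We define $u^{\rm ref}$ successively on these intervals, starting from the state $1$. On the first half of $I_j$, apply Proposition~\ref{prop:pump} to each factor of the current product state. On the second half, place $p_*=\lceil2/\kappa\rceil$ successive copies of the separated control of Proposition~\ref{prop:correction}, each constructed on its own subinterval. The total $L^1$ norm is small when $j_0$ is large. So the hypothesis $|\widehat\varphi(0)|\geq1/2$ holds for each factor at every stage.

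The part of $u^{\rm ref}$ in $I_j$ has $|\cdot|_\Omega$-norm at most $e^{-N^\eta/3}$. Hence all its derivatives have summable suprema, and $u^{\rm ref}$ is smooth. Apply Lemma~\ref{lem:fast} with the exponent $a_1=1+\eta/(16B)$, for which $\Omega^{8(a_1-1)}=N^{\eta/2}$. The propagator over $I_j$ is within $e^{-N^\eta/12}$ of the identity on $\G^{a_1}$. These bounds are summable, so $\psi(T;1,u^{\rm ref})\in\G^{a_1}$.

\emph{The induction.} At the beginning of $I_j$, we write the controlled state as $\Phi+h$, where $\Phi$ is a scalar multiple of the reference state. We track the two quantities
\[\|\Phi-1\|_{\w_j}\qquad\text{and}\qquad\|h\|_{\m_j}.\]
Initially $\Phi=1$ and $h=\psi_0-1$. With $r=\exp(-2^{\gamma j_0})$, the second quantity is at most one. We show that each stage increases each quantity by at most $2^{-j}$. For large $j_0$, they then stay below $1/10$ and $3/2$, respectively.

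Apply the pump. By Lemma~\ref{lem:slow}, its propagator is within $Ce^{-N^\eta/2}$ of the identity for the weights $\w$ and $\m$. After it, $\Phi$ is populated and $\|h\|_\m\leq2$. Split the error as $f+h_0$, with $f=\Pi_\B h$. By \eqref{eq:weights},
\[\|f\|\leq2e^{-\ell},\qquad\|f\|_\w\leq2e^{-\beta\ell},\qquad\|h_0\|_{\m_+}\leq\|h\|_\m.\]

Now apply Proposition~\ref{prop:correction} successively with $\delta=2e^{-(\beta+p\kappa)\ell}$, for $0\leq p<p_*$. Each application replaces $(\Phi,f,h_0)$ by
\[\big((1+z)U(u)\Phi,\ f',\ U(u+v)h_0+h'\big).\]
It changes $\Phi$ by $O(e^{-\kappa\ell})$ in the $\w$-norm, so $\Phi$ remains populated. It increases $\|h_0\|_{\m_+}$ by $O(e^{-\kappa\ell})$. For $p\geq1$, the hypothesis on $\|f\|$ follows from $\|f\|\leq\|f\|_\w$.

At the end we have $\|f\|\leq2e^{-2\ell}$, and hence
\[\|f\|_{\m_+}=e^{2^\gamma\ell}\|f\|\leq2e^{-\ell/2}.\]
Take $f+h_0$ as the new error. Since $\w_{j+1}\leq\w_j$, this completes the induction.

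\emph{The limit.} The coupling controls satisfy $|v|_\Omega\leq e^{-5\kappa\ell}$. So the total control is smooth, and its supremum tends to zero as $j_0\to\infty$. At stage $j$ we have $\|h\|\leq2e^{-\ell}$, which tends to zero. The final state is therefore $z_\infty\psi(T;1,u^{\rm ref})$, where $z_\infty$ is the product of all the factors $1+z$.

Conservation of the norm gives $|z_\infty|=1$. Moreover, $z_\infty\to1$ as $j_0\to\infty$, uniformly in $\psi_0$. A small smooth control on the constant potential removes this phase.
\end{proof}

\section{From local to global exact controllability}

In this section $1<a\leq4/3$ and $\gamma=a/2$.

\subsection{Approximate controllability in the weighted norm}
The following proposition is a weighted version of the Lie--Galerkin argument of \cite{BCS14}.

\begin{proposition}\label{prop:approx}
Let $\psi_0,\psi_1\in\G^a\cap\S$ and $\varepsilon>0$. There are $T\in4\pi\mathbb N$ and a control $u\in C_c^\infty((0,T))$ with $\|u\|_{L^\infty}\leq\varepsilon$ and $\|\psi(T;\psi_0,u)-\psi_1\|_{(a)}\leq\varepsilon$. The same holds on $\T$ with the potentials $\cos x,\sin x$.
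\end{proposition}

\begin{proof}
The free flow is $2\pi$-periodic, so the propagators of such controls form a semigroup. By Lemma~\ref{lem:slow}, those used below are bounded on $\G^a$. Let $\mathcal U$ be the closure of the bounded ones in operator norm. Let $\mathfrak L$ be the set of bounded operators $X$ on $\G^a$ with $e^{tX}\in\mathcal U$ for all $t\in\R$. By the product and commutator formulas in a Banach algebra, $\mathfrak L$ is a real Lie algebra.

Choose a cutoff $\chi$ in $(0,4\pi)$ whose $2\pi$-periodization equals $1/(2\pi)$. Then $\widetilde\chi(n)=\delta_{n0}$ for $n\in\Z$. By \eqref{eq:freq}, each generator $X$ is the first Dyson term of a control $\theta=\zeta\chi e^{-i\nu t}$. Lemma~\ref{lem:slow} gives $U(t\theta/M)=1+tX/M+O(M^{-2})$ on $\G^a$. Taking $M$th powers shows that $X\in\mathfrak L$.

By \eqref{eq:brackets}, the complexification of the Lie algebra generated by the generators contains
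\[[T_{k,q},D_{k-b_*+b_q}]=2(-1)^{d-1}E_{k+b_q,k}.\]
On $\T$, these matrix units are simply the $R_n$. Thus $\mathfrak L$ contains all rotations between neighbouring modes. It follows that $\mathcal U$ contains the special unitary group of every box $|k|_\infty\leq n$, extended by the identity outside the box.

Choose the box so that the tails of $\psi_0$ and $\psi_1$ are small in $\G^a$. An element of its special unitary group maps the truncation of $\psi_0$ to a positive multiple of the truncation of $\psi_1$. This multiple tends to one as the box grows, which proves the claim.
\end{proof}

\subsection{The circle in a static field}
Let $H=-\partial_x^2+2c\cos x$ on $\T$, with $0<c<1/8$. It has a real orthonormal eigenbasis consisting of the even ground state $\phi_0$, even functions $\phi_n^+$ and odd functions $\phi_n^-$, $n\geq1$. The eigenvalues satisfy $|\mu_0|\leq2c$ and $|\mu_n^\pm-n^2|\leq2c$. Put
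\[b_n^+=\langle\phi_n^+,2\cos x\,\phi_0\rangle,\qquad b_n^-=\langle\phi_n^-,2\sin x\,\phi_0\rangle.\]

\begin{lemma}\label{lem:coupling}
For almost every sufficiently small $c>0$, there is $C$ such that $|b_n^\pm|\geq e^{-Cn\log^2(2n)}$ for all $n\geq1$.
\end{lemma}

\begin{proof}
For complex $|c|\leq1/8$, let $Q_n(c)$ be the Riesz projection of $H$ for the circle of radius $1/2$ centred at $n^2$. It is holomorphic in $c$ and has norm at most two. Let $g_n^\pm(c)$ be the $n$th Fourier coefficient of
\[Q_n(c)(e^{ix}\pm e^{-ix})Q_0(c)e_0.\]
Then $|g_n^\pm|\leq8$. For real $c$, parity gives $|g_n^\pm(c)|\leq|b_n^\pm|$.

Expand the resolvents in powers of $c$. The matrix element $(Q_n)_{k,k'}$ is $O(c^{|k-k'|})$. For $0\leq k<n$, the leading terms are
\[(Q_0)_{k,0}\sim c^k\prod_{l=1}^k\frac{-1}{l^2},\qquad(Q_n)_{n,k+1}\sim c^{n-k-1}\prod_{l=k+1}^{n-1}\frac1{n^2-l^2}.\]
Hence $g_n^\pm(c)=s_nc^{n-1}F_n^\pm(c)$ with $F_n^\pm(0)=1$. By \eqref{eq:sn} and the maximum principle, $\log|F_n^\pm|\leq Cn\log(2n)$ on $|c|\leq1/8$.

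We use Cartan's estimate \cite[Chapter~I, Theorem~11]{Lev80}. Suppose $F$ is holomorphic on $|z|\leq2eR$, with $F(0)=1$ and $|F|\leq M$, and let $0<\epsilon\leq1$. Then
\[\log|F|\geq-\big(2+\log\tfrac{3e}{2\epsilon}\big)\log M\]
on $|z|\leq R$, outside discs whose radii sum to at most $4\epsilon R$. Apply this with $2eR=1/8$ and $\epsilon=n^{-2}$. By the Borel--Cantelli lemma, almost every $c\in(0,R)$ satisfies the required bound for all large $n$. It remains to discard the countably many zeros of the $g_n^\pm$.
\end{proof}

Fix such a $c$, and write $\|\psi\|_{H,\rho}=\|e^{\rho|H|^\gamma}\psi\|$.

\begin{proposition}\label{prop:circle}
For every $\varepsilon>0$, there is $r>0$ with the following property. Every unit vector $\psi$ with $\|\psi-\phi_0\|_{H,1}\leq r$ is steered to a multiple of $\phi_0$ by the Hamiltonian
\[H+2v^+(t)\cos x+2v^-(t)\sin x,\]
for some real $v^\pm\in C_c^\infty((0,1))$ with $\|v^\pm\|_{L^\infty}\leq\varepsilon$.
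\end{proposition}

\begin{proof}
We use the interaction picture of $H$, and consecutive intervals $I_j$, $j\geq j_0$, of lengths $j^{-2}$. Put
\[\delta_j=e^{-(3/2)^j},\qquad\rho_j=\tfrac12+\tfrac1j,\qquad n_j=\big\lceil(j^3\log\delta_j^{-1})^{1/a}\big\rceil.\]
Suppose that the state at the beginning of $I_j$ is $z\phi_0+h$, with $h\perp\phi_0$ and $\|h\|_{H,\rho_j}\leq\delta_j$. This holds initially if $r=\delta_{j_0}$. Note that $1/2\leq|z|\leq1$.

Let $h_n^\pm$ be the coefficients of $h$, and put $\xi_n^\pm=\mu_n^\pm-\mu_0$. For each parity, the numbers $\xi_n^\pm$ and their negatives are at mutual distances at least $1/2$. Taking real parts of combinations of the filters in Lemma~\ref{lem:filter}, we obtain real controls in $I_j$ with
\[izb_n^\pm\,\widetilde{v^\pm}(\xi_n^\pm)=h_n^\pm,\qquad1\leq n\leq n_j.\]
For $\omega(\lambda)=\rho_j\lambda^\gamma$, Lemmas~\ref{lem:filter} and~\ref{lem:coupling} give
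\[[v^\pm]_\omega\leq\delta_j\exp\big(Cn_j\log^2n_j+Cj^{12}\big)\leq\delta_j^{9/10}.\]
The last inequality holds for large $j$ because $a>1$.

Let $D_1$ be the first Dyson term. By Lemma~\ref{lem:slow}, the new state is
\[z\phi_0+(h+zD_1\phi_0)+O(\delta_j^{9/5})\]
in the norm $\|\cdot\|_{H,\rho_j}$. The vector in parentheses is $O(\delta_j^{9/10})$ in this norm, and it has no component on $\phi_n^\pm$ for $n\leq n_j$. Its part orthogonal to $\phi_0$ therefore has $\|\cdot\|_{H,\rho_{j+1}}$-norm at most
\[C\exp\big(-n_j^a/(j(j+1))\big)\leq\delta_j^2.\]
So the new error is at most $\delta_j^{3/2}=\delta_{j+1}$.

The bounds on $[v^\pm]_\omega$ are summable, and $\rho_j\geq1/2$. Hence the concatenated control is smooth, and it is small when $j_0$ is large. The limiting state is a multiple of $\phi_0$.
\end{proof}

We also need to switch on the static field. Let $\varsigma$ be a function of Gevrey order $4/3$ with values in $[0,1]$, equal to $0$ for $t\leq1$ and to $1$ for $t\geq2$. Let $\mathcal R$ be the propagator on $[0,3]$ of $-\partial_x^2+2c\,\varsigma(t)\cos x$.

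\begin{lemma}\label{lem:ramp}
The operator $\mathcal R$ is an isomorphism from $\G^a(\T)$ onto $\{\psi:\|\psi\|_{H,1}<\infty\}$.
\end{lemma}

\begin{proof}
For $|r|<1$, replacing $\varsigma$ by $\varsigma(\cdot-r)$ replaces $\mathcal R$ by $e^{irH}\mathcal Re^{-irH_0}$. Apply \eqref{eq:leibniz} on $[0,3]$ and sum the Dyson series. The $k$th derivative at $r=0$ has norm at most $C^{k+1}k!^{4/3}$. By \eqref{eq:inf},
\[|\langle\phi,\mathcal Re_n\rangle|\leq Ce^{-|\mu-n^2|^{3/4}/C}\]
for each normalized eigenfunction $\phi$ of $H$ with eigenvalue $\mu$. Schur's test now applies to both $\mathcal R$ and $\mathcal R^{-1}=\mathcal R^*$.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem~\ref{thm:global}]
Choose $c<\varepsilon/10$ as in Lemma~\ref{lem:coupling}. All other controls below are taken small enough that the total amplitude is at most $\varepsilon$. Choose $a\in(1,4/3]$ with $\psi_0\in\G^a$.

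By Proposition~\ref{prop:approx}, we steer $\psi_0$ into the ball of Theorem~\ref{thm:local}. That theorem then steers it exactly to a product state in $\G$. After decreasing $a$, we may write this state as $\varphi_1(x_1)\cdots\varphi_d(x_d)$ with unit vectors $\varphi_q\in\G^a(\T)$.

From now on we use separated controls. By Lemma~\ref{lem:ramp}, $\mathcal R^{-1}\phi_0\in\G^a(\T)$. Proposition~\ref{prop:approx} steers each $\varphi_q$ arbitrarily close to this vector in $\G^a(\T)$. The $d$ control times can be made equal by adding free periods. We then apply $\mathcal R$ in each variable, followed by Proposition~\ref{prop:circle}. The result is a unimodular multiple of
\[\Phi_*=\phi_0(x_1)\cdots\phi_0(x_d),\]
and near the final time the potential is the static field $2c\sum_q\cos x_q$.

Do the same starting from $\overline{\psi_1}\in\G$. If $\psi(t)$ solves \eqref{eq:Sch} with control $u(t)$, then $\overline{\psi(-t)}$ solves it with control $u(-t)$. Since $\Phi_*$ is real, reversing this second trajectory steers a unimodular multiple of $\Phi_*$ to $\psi_1$.

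The state $\Phi_*$ is an eigenfunction in the static field, so we may keep that field on for any length of time between the two parts. For every sufficiently large $T$, we obtain a control in $C_c^\infty((0,T))$ steering $\psi_0$ to $e^{i\theta}\psi_1$, with $|\theta|\leq\pi$. Finally, add on the constant potential a smooth compactly supported control with integral $\theta$. Its amplitude can be taken $O(1/T)$, and it removes the phase.
\end{proof}

\appendix
\section{Proof of the obstructions}

The second part uses the entropy method of \cite{Shi08}; see also \cite{NN12}.

\begin{proof}[Proof of Proposition~\ref{prop:obstructions}]
(i) The $m$th Dyson term applied to $1$ has Fourier support in $|k|_\infty\leq m$. Hence every reachable state satisfies $|\widehat\psi(k)|\leq C^{n+1}/n!$, where $n=|k|_\infty$ and $C$ depends on $\|u\|_{L^1}$. This excludes the stated target.

(ii) For an integer $M$, let $\mathcal A_M$ be the set of states reached in time at most $M$ by compactly supported controls with $\|u^{(k)}\|_{L^\infty}\leq M^{k+1}k!^s$ for all $k$. The Fourier coefficients of these controls on $[0,M]$ are $O(e^{-c|n|^{1/s}})$. The final state is a Lipschitz function of $(T,u)\in[0,M]\times L^1$ on this set, with values in $L^2$. Thus the $L^2$ closure of $\mathcal A_M$ is covered by $\exp(C\log^{1+s}(1/\epsilon))$ balls of radius $\epsilon$ in $L^2$.

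Now take a nonempty open subset of $\G^a\cap\S$, a point $\psi$ in it, and $k_0$ with $\widehat\psi(k_0)\neq0$. Vary the coefficients with $k\neq k_0$ and $|k|^a\leq\frac12\log(1/\epsilon)$ in a Euclidean ball of radius $c\epsilon^{1/2}$. Adjust $\widehat\psi(k_0)$ to preserve the norm. For small $c$, all these states lie in the open set. By a volume comparison, covering them requires at least $\exp(c'\log^{1+d/a}(1/\epsilon))$ balls of radius $\epsilon$.

Since $s<d/a$, each $\mathcal A_M\cap\G^a$ is nowhere dense in $\G^a\cap\S$. Their union over $M$ is meagre.
\end{proof}

\end{document}
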